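\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}
\newtheorem*{mainlemma}{Lemma 1}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\loss}{\mathsf{loss}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\pr}{\mathrm{pr}}

\title{Hierarchical Clusterings of Many Copies of a Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
H{\o}gemo, Paul and Telle call a graph well-behaved if, for every $k$, the
Dasgupta cost of $k$ disjoint copies is maximized by clustering all copies in the
same optimal way. We ask how many copies it takes to reveal that a graph is not
well-behaved, and whether taking enough copies always produces a well-behaved
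graph. For graphs with $n$ vertices and maximum degree $\Delta$, we show that
$n^{O(\Delta)}$ copies suffice for both purposes, and that $n^{\Omega(\Delta)}$
copies can be necessary whenever $3\le\Delta\le n^c$, for a constant $c>0$. The
main tool is a structural result: a hierarchical clustering of maximum cost cuts
edges at no more than $\Delta$ of its nodes. We also settle the two problems left
open by H{\o}gemo, Paul and Telle. Recognizing well-behaved graphs is
$\Theta_2^p$-complete, and optimally clustering two copies of a graph is NP-hard
even when an optimal clustering of one copy is given. Both results hold for
maximum degree 3, whereas all graphs of maximum degree 2 are well-behaved.
\end{abstract}

\section{Introduction}

A hierarchical clustering organizes a data set as the leaves of a rooted binary
tree, called an HC-tree, so that each node represents a cluster. Dasgupta
\cite{Das16} made the choice of this tree an optimization problem. The data are
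given as a graph, and each edge is charged the size of the smallest cluster
containing both its ends. The total charge is the DC-cost. It should be minimized
if edges express similarity, and maximized if they express dissimilarity. For
unweighted graphs the two problems are exchanged by complementation. Much of the
subsequent work concerns approximation, see for example \cite{CC17,CKM19,MW17}.
Less is known about the trees that are exactly optimal. H{\o}gemo et
al.~\cite{HBB21} used tree rotations to show that, for a connected graph, all
clusters of a minimum-cost tree are connected. Jowhari \cite{Jow24} bounded the
quality of trees that no such local change can improve.

Our starting point is the proof by H{\o}gemo, Paul and Telle \cite{HPT20} that the
problem is NP-hard on unweighted graphs. Like them, we work with maximization. Let
$W(G)$ be the maximum DC-cost of $G$, and let $G^{(k)}$ be the disjoint union of
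$k$ copies of $G$. Applying one optimal tree to all copies simultaneously gives the
\emph{factorized} HC-tree, of cost $k^2W(G)$. In \cite{HPT20} the graph $G$ is
called \emph{well-behaved} if $W(G^{(k)})=k^2W(G)$ for every $k$. It is shown
there that bipartite graphs and the prism are well-behaved, and that for a certain
graph on five vertices the factorized tree is beaten already at $k=2$.

In this paper we ask how large $k$ has to be. If the factorized tree is optimal for
two copies, or for a thousand, must it be optimal for all $k$? And if it is not
optimal, can the ratio $W(G^{(k)})/k^2$ keep improving forever, or does it reach a
maximum, so that some $G^{(k)}$ is itself well-behaved? The difficulty is that an
optimal tree for $G^{(k)}$ could conceivably become more and more intricate as $k$
grows. To our knowledge, no bound on $k$ was known for either question, and it was
not known whether being well-behaved is decidable.

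We show that the tree cannot become more intricate. In a graph of maximum degree
$\Delta$, \emph{every} optimal HC-tree has at most $\Delta$ clusters that contain
an edge, however many vertices there are (Lemma~\ref{lem:main}). It follows that
every graph on $n$ vertices has a well-behaved multiple $G^{(k)}$ with
$k\le n^{O(\Delta)}$, and that this many copies suffice to test whether $G$ is
well-behaved (Theorem~\ref{thm:upper}). Moreover, $W(G^{(k)})$ is a rational
multiple of $k^2$ up to an eventually periodic error (Theorem~\ref{thm:periodic}).
The bound $n^{O(\Delta)}$ is tight up to the constant in the exponent
(Theorem~\ref{thm:lower}). In particular, there are graphs that are not
well-behaved although the factorized tree is optimal for every $k$ up to
$2^{n^{\Omega(1)}}$.

The paper \cite{HPT20} ends with two open problems: the complexity of recognizing
well-behaved graphs, and the complexity of optimally clustering $G^{(k)}$ when an
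optimal tree for $G$ is supplied. We prove that the first problem is
$\Theta_2^p$-complete (Theorem~\ref{thm:theta}) and that the second is NP-hard for
every fixed $k\ge2$ (Theorem~\ref{thm:given}). Both results hold for maximum
degree 3, and this degree cannot be lowered (Corollary~\ref{cor:two}).

\section{Preliminaries}

Graphs are finite, simple and unweighted unless stated otherwise. We write $n$,
$m$ and $\Delta$ for the number of vertices, the number of edges and the maximum
degree of $G$. An \emph{HC-tree} of $G$ is a rooted full binary tree $T$ whose
leaves are the vertices of $G$. The \emph{cluster} $V_t$ of a node $t$ is the set
of vertices below $t$. We put $n_t=|V_t|$, let $m_t$ be the number of edges of
$G[V_t]$, and denote the sibling of $t$ by $\bar t$. The DC-cost of $T$ is
$\sum_{uv\in E(G)}n_{\mathrm{lca}(u,v)}$, where lca is the least common ancestor.
We call $T$ \emph{optimal} if its DC-cost is the maximum $W(G)$.

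A pair $(uv,w)$ consisting of an edge and a vertex is \emph{lost} if some cluster
contains $u$ and $v$ but not $w$. The number of lost pairs, $\loss(T)$, equals
$nm$ minus the DC-cost. This is the objective of Moseley and Wang \cite{MW17}, which
here is to be minimized. Let $\Lambda(G)=nm-W(G)$ be the minimum loss. The
factorized tree gives $\Lambda(G^{(k)})\le k^2\Lambda(G)$, and $G$ is well-behaved
exactly when equality holds for all $k$.

\begin{property}\label{prop:loss}
Let $T$ be an HC-tree of $G$.
\begin{enumerate}
\item[(a)] $\loss(T)=\sum_t n_{\bar t}\,m_t$, summed over the non-root nodes.
\item[(b)] $\loss(T)\ge(n-n_t)\,m_t$ for every node $t$.
\item[(c)] Detaching a leaf $v$ and reattaching it elsewhere does not change which
of the pairs not involving $v$ are lost.
\end{enumerate}
\end{property}

\begin{proof}
A pair $(uv,w)$ is lost if and only if there is a node $t$ with $u,v\in V_t$ and
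$w\in V_{\bar t}$, and this node is unique. This gives (a), and (b) is immediate.
For (c), the nonempty sets $V_t\setminus\{v\}$ are the same before and after.
\end{proof}

It does not matter how an independent cluster is split further, so we discard that
part of the tree.

\begin{definition}[Shape and skeleton]
A \emph{shape} is a rooted full binary tree $S$. An \emph{$S$-coloring} of $G$ is a
proper coloring $f$ whose colors are the leaves of $S$. Color classes may be
empty. We let $V_t$ be the set of vertices whose color lies below $t$, define
$n_t=n_t(f)$ and $m_t=m_t(f)$ as before, and put
$\loss(f)=\sum_t n_{\bar t}\,m_t$. The \emph{skeleton} of an HC-tree is the shape,
with its coloring, obtained by contracting each maximal independent cluster to a
leaf.
\end{definition}

An HC-tree has the same loss as its skeleton. Conversely, an $S$-coloring gives an
HC-tree of the same loss: delete the unused leaves, suppress nodes with one child,
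and expand each color class arbitrarily. Hence $\Lambda(G)$ is the minimum loss of
an $S$-coloring, over all shapes $S$.

\section{Well-behaved Multiples}

The two quantities we study are the following.

\begin{definition}[Numbers of copies]
Let $\kappa(G)$ be the least $k\ge1$ such that $G^{(k)}$ is well-behaved, and
$\infty$ if there is none. If $G$ is not well-behaved, let $\beta(G)$ be the least
$k$ with $W(G^{(k)})>k^2W(G)$.
\end{definition}

Taking copies does not change the maximum degree. The following lemma therefore
controls the optimal trees of all the graphs $G^{(k)}$ at once. Its proof, in
Section~\ref{sec:ranking}, uses only the preliminaries.

\begin{lemma}\label{lem:main}
The skeleton of every optimal HC-tree of $G$ has at most $\Delta+1$ leaves.
Equivalently, at most $\Delta$ clusters of the tree contain an edge.
\end{lemma}

The bound is attained by $K_{\Delta+1}$. For similarity graphs, the lemma says that
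a minimum-cost tree of a graph of minimum degree $\delta$ has at most
$n-1-\delta$ clusters that are not cliques. Since unused leaves can be added
freely, from now on in this section all shapes have exactly $\Delta+1$ leaves.

\begin{corollary}\label{cor:two}
Every graph of maximum degree at most 2 is well-behaved.
\end{corollary}

\begin{proof}
For $\Delta\le1$ the minimum loss is zero. For $\Delta=2$ there is only one shape.
The loss of a coloring is $ab$, where $a$ is the size of the class split off at
the root and $b$ is the number of edges between the other two classes. If the
$i$th copy in $G^{(k)}$ contributes $a_i$ and $b_i$, then by Cauchy--Schwarz the
loss is $(\sum a_i)(\sum b_i)\ge(\sum\sqrt{a_ib_i})^2\ge k^2\Lambda(G)$.
\end{proof}

Now let $G$ be any graph with at least one edge, and fix a shape $S$. Consider real
vectors $x=(x_f)$ indexed by the $S$-colorings of $G$, where $x_f$ stands for the
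number of copies colored by $f$. Write $e_f$ for the unit vectors, and put
$|x|=\sum_fx_f$, $n_t(x)=\sum_fx_fn_t(f)$ and $m_t(x)=\sum_fx_fm_t(f)$. Define
\[
B_S(x,y)=\frac12\sum_t\bigl(n_{\bar t}(x)\,m_t(y)+n_{\bar t}(y)\,m_t(x)\bigr),
\qquad Q_S(x)=B_S(x,x).
\]
The form $2B_S$ has integer coefficients. Also $0\le B_S(e_f,e_g)\le nm$, because
the nodes whose clusters contain a given edge under one coloring form a chain, and
their siblings have disjoint clusters under the other. By Lemma~\ref{lem:main},
\begin{equation}\label{eq:qp}
\Lambda(G^{(k)})=\min_S\ \min\{Q_S(x): x\ge0\text{ integral},\ |x|=k\}.
\end{equation}
Let $\rho$ be the minimum of $Q_S(u)$ over all shapes $S$ and all real $u\ge0$
with $|u|=1$. It exists since there are finitely many shapes. We call a vector $u$
attaining $\rho$ a \emph{minimizer}. It is \emph{minimal} if its support is
inclusion-minimal among the minimizers for its shape. The next proof adapts the
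standard argument that quadratic programs have small rational solutions, see
Vavasis~\cite{Vav90}.

\begin{lemma}\label{lem:rational}
A minimal minimizer $u$ has at most $\Delta$ nonzero entries, and $Ku$ is integral
for some positive integer $K\le(4nm)^{\Delta-1}$.
\end{lemma}

\begin{proof}
Let $f_0,\dots,f_s$ be the support of $u$, and let $U$ be the span of the vectors
$w_i=e_{f_i}-e_{f_0}$, $1\le i\le s$. For $w\in U$ we have
\[
Q_S(u+\varepsilon w)=\rho+2\varepsilon B_S(u,w)+\varepsilon^2Q_S(w),
\]
and this is at least $\rho$ for all small $\varepsilon$ of either sign. Thus
$B_S(u,w)=0$ and $Q_S(w)\ge0$. If $Q_S(w)=0$ for some $w\ne0$, we can increase
$\varepsilon$ until an entry vanishes, contradicting minimality. So $Q_S$ is
positive definite on $U$.

The shape has $\Delta-1$ internal nodes other than the root. If $m_t(w)=0$ at all
of these, then $Q_S(w)=0$, since $m_t$ vanishes at the leaves. Hence these
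$\Delta-1$ linear functions have no common zero in $U\setminus\{0\}$, and
$s\le\Delta-1$.

Since $u=e_{f_0}+\sum_ju_{f_j}w_j$, the entries of $u$ satisfy
\[
\sum_{j=1}^s2B_S(w_i,w_j)\,u_{f_j}=-2B_S(w_i,e_{f_0})\qquad(1\le i\le s).
\]
This system is integral. Its matrix is positive definite, with diagonal entries at
most $4nm$. By Hadamard's inequality its determinant $K$ is at most $(4nm)^s$, and
by Cramer's rule $Ku$ is integral. (For $s=0$ take $K=1$.)
\end{proof}

\begin{theorem}\label{thm:upper}
Every graph $G$ with at least one edge satisfies $\kappa(G)\le(4nm)^{\Delta-1}$.
If $G$ is not well-behaved, then $\beta(G)\le\kappa(G)$.
\end{theorem}

\begin{proof}
By \eqref{eq:qp} we have $\Lambda(G^{(k)})\ge\rho k^2$ for all $k$. Equality holds
when $k$ is a multiple of the number $K$ of Lemma~\ref{lem:rational}. We claim that
\begin{equation}\label{eq:crit}
G^{(k)}\text{ is well-behaved if and only if }\Lambda(G^{(k)})=\rho k^2.
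\end{equation}
If $\Lambda(G^{(k)})=\rho k^2$, then
$\Lambda(G^{(jk)})\ge\rho j^2k^2=j^2\Lambda(G^{(k)})$ for all $j$, so $G^{(k)}$ is
well-behaved. Conversely, if $G^{(k)}$ is well-behaved, then
$K^2\Lambda(G^{(k)})=\Lambda(G^{(Kk)})=\rho K^2k^2$.

It follows that $\kappa=\kappa(G)\le K$. If $G$ is not well-behaved, then
$\Lambda(G)>\rho$ by \eqref{eq:crit}, and therefore
$\Lambda(G^{(\kappa)})=\rho\kappa^2<\kappa^2\Lambda(G)$.
\end{proof}

We can also describe the optimum for the remaining values of $k$.

\begin{theorem}\label{thm:periodic}
For every graph $G$ there are a rational number $w$ and an eventually periodic
function $c(k)\ge0$ such that $W(G^{(k)})=wk^2-c(k)$ for all $k\ge1$.
\end{theorem}

\begin{proof}
We may assume $m\ge1$. Put $w=nm-\rho$, so that
$c(k)=\Lambda(G^{(k)})-\rho k^2\ge0$. Let $K$ be a common denominator of all
minimal minimizers. Then $\rho K^2$ is an integer. Let
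$A_S(x,y)=B_S(x,y)-\rho|x||y|$. We have $A_S(x,x)\ge0$ for $x\ge0$, and
$A_S(u,u)=0$ for a minimizer $u$. Considering $u+\varepsilon y$ shows that
$A_S(u,y)\ge0$ for $y\ge0$, with equality if the support of $y$ lies in that of
$u$.

First, $c$ is bounded. Write $k=aK+b$ with $0\le b<K$, and take a minimal minimizer
$u$ and a coloring $f$ in its support. The vector $aKu+be_f$ gives
$c(k)\le b^2A_S(e_f,e_f)$.

Next we show that $c(k+K)\le c(k)$ for all large $k$. Suppose this fails for
infinitely many $k$, and let $x_k$ attain the minimum in \eqref{eq:qp} for these
$k$. Pass to a subsequence on which $S$ is fixed and $x_k/k$ converges. As $c$ is
bounded, the limit is a minimizer, so its support contains the support of a minimal
minimizer $u$. Hence there is an $\varepsilon>0$ with $x_k\ge\varepsilon ku$ for all
large $k$ in the subsequence. Then
\[
0\le A_S(x_k-\varepsilon ku,\,x_k-\varepsilon ku)=c(k)-2\varepsilon kA_S(x_k,u),
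\]
so $A_S(x_k,u)\to0$. But $2K^2A_S(x_k,u)$ is an integer, so eventually
$A_S(x_k,u)=0$. The vector $x_k+Ku$ then gives $c(k+K)\le c(k)$, a contradiction.

Finally, $K^2c(k)$ is a nonnegative integer, so $c$ is eventually constant on each
residue class modulo $K$.
\end{proof}

\section{Hardness for Subcubic Graphs}\label{sec:hard}

A graph is \emph{subcubic} if its maximum degree is at most 3. We show that copies
of a subcubic graph can encode the following task: choose $k$ points from a set in
the plane, described by a Boolean formula, so as to maximize the product of the two
coordinates of their sum.

For a cut $(L,R)$ of a graph, let $m(L)$ and $m(R)$ be the numbers of edges inside
its sides. The two coordinates will be the imbalances
\[
X=|L|-|R|\qquad\text{and}\qquad Y=m(L)-m(R).
\]

\begin{lemma}\label{lem:pad}
Let $F$ be a subcubic graph on $N\ge6$ vertices whose maximum cuts leave $\eta$
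edges uncut. Let $G$ be the disjoint union of $F$ and $1000N^2$ copies of
$K_{3,3}$, and let $n=|V(G)|$. Then for every $k$,
\[
2\Lambda(G^{(k)})=n\eta k^2-\max XY,
\]
where the maximum is over the maximum cuts of $F^{(k)}$. An optimal HC-tree can be
computed in polynomial time from a cut attaining this maximum.
\end{lemma}

\begin{proof}
Let $\nu=kn$, so that $kN^2\le\nu/6000$. For a cut of $G^{(k)}$ put
$e=m(L)+m(R)$ and
\[
H(L,R)=|R|\,m(L)+|L|\,m(R)=\tfrac12(\nu e-XY).
\]
A tree with root cut $(L,R)$ has loss at least $H(L,R)$. In a maximum cut of a
subcubic graph, each vertex has at most one neighbor on its own side. All uncut
edges can then be cut at the children of the root, which gives loss exactly
$H(L,R)$. Maximum cuts of $G^{(k)}$ have $e=k\eta$, and in them the copies of
$K_{3,3}$ contribute nothing to $X$ or $Y$. It therefore suffices to show that the
root cut of an optimal tree $T$ is a maximum cut.

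Since $\eta\le N/2$, we have $\loss(T)\le\nu kN/2\le\nu^2/12000$. The graph has at
least $\frac32(\nu-kN)$ edges, so every node satisfies
\[
m_t\ge\tfrac32(\nu-kN)-3(\nu-n_t)\ge3n_t-1.51\nu.
\]
By Property~\ref{prop:loss}(b), a cluster of size in $[0.51\nu,0.99\nu]$ would
cause a loss of at least $0.01\nu\cdot0.02\nu$, so there is none. Let $t$ be the
lowest node with $n_t>0.99\nu$. Its children $l,r$ both have size between
$0.48\nu$ and $0.51\nu$. By Property~\ref{prop:loss}(a) we get
$0.48\nu(m_l+m_r)\le\nu kN/2$, and so $m_l+m_r\le2kN$.

Suppose there is a vertex $v\notin V_t$. It is involved in at least $m_t>1.4\nu$
lost pairs. One of the two children, say $l$, contains at most one neighbor of
$v$. Reattach $v$ as the sibling of $l$. An edge now forms a lost pair with $v$
only if it lies inside $V_l$, inside $V_r$, or entirely outside $V_t$, and there
are at most $2kN+0.015\nu$ such edges. An edge from $v$ to $V_l$ is in at most
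$0.52\nu$ lost pairs, and each other edge at $v$ is in at most $0.01\nu$. The total
is less than $\nu$, which by Property~\ref{prop:loss}(c) contradicts optimality.
So $t$ is the root, and the root cut has $e\le2kN$.

Consider any cut with $e\le2kN$. It has $|Y|\le2kN$. The number $2Y$ is the
difference between the degree sums of the sides, and at most $kN$ vertices have
degree other than 3. Thus $|3X-2Y|\le3kN$, and $|X|\le3kN$. If the cut is not
maximum on some component, replace it there by a maximum cut. This lowers $e$ by at
least 1, changes $X$ by at most $2N$, and changes $Y$ by at most $3N$. Hence $XY$
changes by at most $2N\cdot2kN+3N\cdot3kN<\nu$, and $H$ strictly decreases. If the
root cut of $T$ were not maximum, repeating this step would lead to a maximum cut
with $H<\loss(T)$, and so to a better tree.
\end{proof}

The next construction represents each clause by two triangles of opposite
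polarity, as in Dasgupta's reduction \cite{Das16}. We add pieces that control $X$
and $Y$ separately.

\begin{lemma}\label{lem:encode}
Let $\varphi$ be a satisfiable CNF formula on variables $\xi_1,\dots,\xi_q$, with
at most three literals per clause. Let $\omega(\xi)=w+\sum_i\xi_iw_i$, where
$w,w_i\in\mathbb Z^2$ are given in unary. Suppose that the set
$\Omega=\{\omega(\xi):\xi\in\{0,1\}^q\text{ satisfies }\varphi\}$ lies in the
nonnegative quadrant. Let $\mu_k$ be the maximum of $xy$ over all sums $(x,y)$ of
$k$ points of $\Omega$, with repetition allowed. One can construct in polynomial
time a subcubic graph $G$ such that
\[
W(G^{(k)})=\gamma k^2+2\mu_k\qquad\text{for all }k,
\]
with $\gamma$ independent of $k$. An optimal HC-tree of $G$ can be computed in
polynomial time from an assignment attaining $\mu_1$.
\end{lemma}

\begin{proof}
We first apply the usual reduction to not-all-equal constraints. Repeat literals so
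that each clause has three. Add a variable $\xi_0$, and replace each clause
$a\vee b\vee c$ by the two constraints $\mathrm{NAE}(a,b,y)$ and
$\mathrm{NAE}(\bar y,c,\bar\xi_0)$, with a new variable $y$. The solutions with
$\xi_0$ true restrict to exactly the satisfying assignments of $\varphi$, and the
other solutions are their negations.

Give $\xi_i$ the weight $w_i$ for $i\ge1$, give $\xi_0$ the weight
$2w+\sum_{i\ge1}w_i$, and give the other variables weight $(0,0)$. The
\emph{value} of a solution is the total weight of its true variables minus that of
its false variables. It equals $2\omega(\xi)$ when $\xi_0$ is true, so the set of
values is $2\Omega\cup(-2\Omega)$.

We build a subcubic graph $F$ whose vertices are labelled by literals. For each
variable $z$, take a sufficiently long path with an even number of vertices,
labelled alternately $z$ and $\bar z$. To \emph{attach} a vertex means to join it
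to a path vertex that has the opposite label and has not been used for this before.
\begin{itemize}
\item For each constraint, add a triangle labelled by its literals and a triangle
labelled by their negations. Attach all six vertices.
\item For a variable $z$ of weight $(a,b)$, add and attach $|a|$ new vertices.
Their label is $z$ if $a>0$, and $\bar z$ otherwise.
\item For the same variable, add $|b|$ diamonds (copies of $K_4$ minus an edge).
Both ends of the middle edge have label $z$ if $b>0$, and $\bar z$ otherwise. The
other two vertices have the opposite label, and one of them is attached.
\end{itemize}

Every cut leaves an uncut edge in each constraint triangle and in each diamond.
Suppose $(L,R)$ leaves exactly one in each, and no others. In a diamond the uncut
edge must be the middle one. The paths and attaching edges are cut, so there is a
truth assignment such that $L$ consists of the vertices with true labels. It is a
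solution because no constraint triangle lies within one side. Conversely, every
solution gives such a cut. As a solution exists, these are precisely the maximum
cuts of $F$.

In such a cut, the paths and the pairs of triangles contribute nothing to $X$ or
$Y$. Each vertex of the second kind contributes $\pm(1,0)$ and each diamond
contributes $\pm(0,1)$, with signs such that $(X,Y)$ is the value of the solution.
For $F^{(k)}$, the possible pairs $(X,Y)$ are thus the sums of $k$ points of
$2\Omega\cup(-2\Omega)$. Making all signs positive decreases neither $|X|$ nor
$|Y|$, so $\max XY=4\mu_k$. Now apply Lemma~\ref{lem:pad}.
\end{proof}

Recall that $\Theta_2^p$ is the class of problems solvable in polynomial time with
logarithmically many queries to an NP oracle. It contains NP and coNP, and is
closed under complement. We use Wagner's theorem that deciding whether the
independence number of a graph is odd is $\Theta_2^p$-complete under
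polynomial-time many-one reductions (\cite{Wag87}; see \cite{Wag90} for the
equivalent definitions of the class).

\begin{theorem}\label{thm:theta}
Deciding whether a graph is well-behaved is $\Theta_2^p$-complete. It remains so
for subcubic graphs.
\end{theorem}

\begin{proof}
For membership, assume $m\ge1$ and compute $\Lambda(G)\le nm$ by binary search with
$O(\log n)$ queries. By \eqref{eq:qp}, \eqref{eq:crit} and
Lemma~\ref{lem:rational}, $G$ is not well-behaved if and only if there are a shape
$S$ and an integral vector $x\ge0$ with at most $\Delta$ nonzero entries such that
\[
|x|\le(4nm)^{\Delta-1}\qquad\text{and}\qquad Q_S(x)<\Lambda(G)\,|x|^2.
\]
Listing the colorings in the support of $x$, with their multiplicities in binary,
gives a certificate of polynomial size. So one more query suffices.

For hardness, let $J$ be a graph with independence number $\alpha$. Take two
variables $\xi_v,\xi'_v$ for each vertex $v$. Let $\varphi$ forbid any two distinct
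variables at equal or adjacent vertices from both being true, and let
$\omega=(\sum_v\xi_v,\sum_v\xi'_v)$. Then
$\Omega=\{(i,j)\in\mathbb Z_{\ge0}^2:i+j\le\alpha\}$, and so
$\mu_k=\lfloor k^2\alpha^2/4\rfloor$. If $\alpha$ is even, then $\mu_k=k^2\mu_1$ for
all $k$. If $\alpha$ is odd, then $\mu_2=\alpha^2>4\mu_1$. Hence the graph given by
Lemma~\ref{lem:encode} is well-behaved if and only if $\alpha$ is even.
\end{proof}

The min-well-behaved graphs of \cite{HPT20} are the complements of the well-behaved
graphs, so recognizing them is also $\Theta_2^p$-complete.

\begin{theorem}\label{thm:given}
For every fixed $k\ge2$, it is NP-hard to compute $W(G^{(k)})$ from a subcubic
graph $G$ and an optimal HC-tree of $G$.
\end{theorem}

\begin{proof}
Let $\psi$ be a 3-CNF formula. Add a variable $\xi$, and obtain $\varphi$ by
replacing each clause $a\vee b\vee c$ with
$(a\vee b\vee y)\wedge(\bar y\vee c\vee\bar\xi)$, for a new variable $y$. Setting
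$\xi=0$ and all $y=1$ satisfies $\varphi$. A satisfying assignment with $\xi=1$
exists if and only if $\psi$ is satisfiable.

Apply Lemma~\ref{lem:encode} with $\omega=(1+2\xi,\,3-2\xi)$. In either case
$\mu_1=3$, and our known assignment attains it, so we can compute an optimal
HC-tree of $G$. If $\psi$ is unsatisfiable, then $\mu_k=3k^2$ and
$W(G^{(k)})=k^2W(G)$. Otherwise $\mu_k\ge(k+2)(3k-2)>3k^2$, and
$W(G^{(k)})>k^2W(G)$.
\end{proof}

The same lemma shows that no fixed number of copies can certify that a graph is
well-behaved.

\begin{observation}\label{obs:sqrt}
For every $p\ge1$ there is a subcubic graph $G$ on $O(p^2)$ vertices that is not
well-behaved and has $\beta(G)=p+1$.
\end{observation}

\begin{proof}
Take $\varphi=\xi\vee\bar\xi$ and $\omega=(1+\xi,\,p+1-p\xi)$. Then
$\mu_k=(p+1)k^2+\max_{0\le j\le k}j(k-pj)$, and the last term is positive exactly
when $k>p$.
\end{proof}

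\section{Graphs That Need Many Copies}

We now show that Theorem~\ref{thm:upper} is tight up to the constant in the
exponent.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following holds for all large $n$ and all
integers $\Delta$ with $3\le\Delta\le n^c$. Some graph $G$ with at most $n$
vertices and maximum degree at most $\Delta$ is not well-behaved and satisfies
$\kappa(G)\ge\beta(G)\ge n^{c\Delta}$.
\end{theorem}

The graph will contain $\Theta(\Delta)$ gadgets, each with two states. For each
gadget, the best proportion of copies in the second state is a fraction with a
prescribed prime denominator. One more component acts as a switch: the gadgets can
profit from mixing their states only if the switch is turned on. We set the price
of doing so just below the best possible total profit.

\subsection{Seesaws}

\begin{definition}[Seesaw]
Start from a connected bipartite graph with at least one edge, the \emph{core}, and
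let $g(v)$ denote degrees in the core. Join each core vertex $v$ to $\pi(v)\ge2$
new \emph{pendant} vertices, where $g(v)+2\pi(v)=C$ is the same for all $v$. The
result is a \emph{seesaw of height $C$}. Its two \emph{states} are the orientations
in which the pendant edges point to the pendant vertices and all core edges point
from one side of the core to the other. A star with at least two edges has one
state, in which all edges point away from the center.
\end{definition}

In a state, a core vertex has out-degree $C-\pi(v)$ if it is a source of the core,
and $\pi(v)$ if it is a sink of the core.

\begin{observation}\label{obs:states}
The states of a seesaw or star are exactly the orientations maximizing the sum of
the squared out-degrees.
\end{observation}

\begin{proof}
Suppose $i\ge1$ pendant edges point to a vertex of out-degree $d$. Reversing them
increases the sum by $2di+i^2-i$. This is positive because $d+i\ge2$. So in a
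maximizing orientation all pendant edges point to the pendant vertices, which
settles stars. A core vertex with out-degree $o$ inside the core then contributes
\[
(\pi+o)^2=\pi^2+Co-o(g-o).
\]
The sum of the numbers $o$ is fixed. So the maximum is attained exactly when every
core vertex is a source or a sink of the core. As the core is connected, this gives
the two states.
\end{proof}

For $a\ge1$, we say that a vertex is in \emph{block} $a$ if its out-degree is
$3a-1$ or $3a$. A disjoint union $F$ of seesaws and stars is \emph{admissible} if,
for every choice of states, each non-pendant vertex is in a block and each core
edge points from a higher block to a lower one. Given a state for each component of
$F^{(k)}$, let $N_a$ be the number of vertices in block $a$, let $D_a$ be the sum
of their out-degrees, and put
\[
\Phi=\sum_{a>a'}N_aD_{a'}.
\]

\begin{lemma}\label{lem:blocks}
Let $F$ be admissible with maximum degree at most $\Delta$, where $3\mid\Delta$.
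There is a graph $G$ of maximum degree $\Delta$, of size polynomial in $\Delta$ and
the size of $F$, such that
\[
\Lambda(G^{(k)})=\gamma k^2+\min\Phi\qquad\text{for all }k.
\]
Here $\gamma$ is independent of $k$, and the minimum is over all choices of states
for the components of $F^{(k)}$.
\end{lemma}

\begin{proof}
Let $F$ have $n_F$ vertices and $m_F$ edges. Add $M=2n_Fm_F+1$ disjoint copies of
$K_{\Delta+1}$, let $m$ be the resulting number of edges, and add $(\Delta+1)(m+1)$
isolated vertices. This is $G$.

Consider an optimal HC-tree of $G^{(k)}$. By Lemma~\ref{lem:main}, some color class
$I$ of its skeleton has more than $km$ vertices. If an internal node of the
skeleton were not an ancestor of $I$, an end of an edge in its cluster would be
involved in more than $km$ lost pairs. Reattaching that vertex as a child of a new
root would involve it in at most $km$, contradicting optimality. So the skeleton is
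a caterpillar with $I$ at the bottom.

Numbering the leaves of the caterpillar from the bottom gives a proper coloring
$\ell$ with \emph{levels} $0,\dots,\Delta$. Orient each edge towards its lower end,
and let $d(v)$ be the out-degree of $v$. An edge with upper end $v$ forms a lost
pair with exactly the vertices of level above $\ell(v)$. So the loss is
$\sum_{\ell(u)>\ell(v)}d(v)$, summed over ordered pairs of vertices. Every proper
coloring by levels gives a tree with this loss, so we may minimize over all such
$\ell$.

The isolated vertices can be put on level 0, where they contribute nothing. Each
clique has one vertex on every level. The loss is therefore
\begin{equation}\label{eq:levels}
\begin{split}
(kM)^2\binom{\Delta+1}{3}
&+kM\sum_{v\in F^{(k)}}\left[\binom{\ell(v)}2+d(v)\bigl(\Delta-\ell(v)\bigr)\right]\\
&+\sum_{u,v\in F^{(k)}:\ \ell(u)>\ell(v)}d(v).
\end{split}
\end{equation}
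With $\binom z2=z(z-1)/2$ for all integers $z$, the sum of the brackets over one
copy of $F$ is the integer
\begin{equation}\label{eq:first}
\bigl(\Delta-\tfrac12\bigr)m_F-\frac12\sum_vd(v)^2+\sum_v\binom{\ell(v)-d(v)}2.
\end{equation}
Call the copy \emph{tight} if each of its components is in a state and
$\ell(v)-d(v)\in\{0,1\}$ for all $v$. By admissibility, every choice of states is
realized by a tight coloring: put the pendant vertices on level 0 and the vertices
of block $a$ on level $3a\le\Delta$. We call this coloring \emph{canonical}. By
Observation~\ref{obs:states}, the tight colorings are exactly those minimizing
\eqref{eq:first}.

If some copy is not tight, recolor it canonically. The second term of
\eqref{eq:levels} falls by at least $kM$, while the third rises by at most
$2kn_Fm_F<kM$. So in an optimal coloring all copies are tight, and the first two
terms sum to a fixed multiple $\gamma k^2$ of $k^2$. In a tight coloring, block $a$
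lies within the levels $3a-1,3a,3a+1$, so higher blocks lie on strictly higher
levels. The third term is thus at least $\Phi$, with equality for the canonical
coloring.
\end{proof}

\subsection{The Gadgets}

Let $s\ge2$ be even and let $P\ge s^2$ be larger than a suitable absolute constant.
By Chebyshev's estimates there are $s/2$ distinct odd primes in $[P,2P]$. Let $\Pi$
be their product, and let $p_1,\dots,p_s$ list each of them twice.

Every residue modulo a prime is a sum of two squares. For each prime $p=p_i=p_j$
with $i\ne j$, we can therefore choose integers $u_i,u_j\in[0,p/2]$ with
$(u_i^2+u_j^2)\,\Pi/p\equiv1\pmod p$. Then $\Pi\sum_iu_i^2/p_i\equiv1\pmod\Pi$, so
there is an integer $\tau$ with $0\le\tau\le sP$ and
\begin{equation}\label{eq:crt}
\sum_{i=1}^s\frac{u_i^2}{p_i}=\tau+\frac1\Pi.
\end{equation}

For $1\le i\le s$, put $b_i=9i-1$ and $h_i=p_i+b_i+3$. We omit the index $i$ while
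describing gadget $i$. Its core is a tree. Take a path on $2h+1$ vertices, and add
\emph{legs}, core vertices of degree 1, until the $h+1$ vertices in odd positions
have degree 5 and the $h$ vertices in even positions have degree 7. The former have
$3h+5$ legs in total, and the latter have $5h$. The gadget is the seesaw of height
$2b+1$ with this core. In state 0 the vertices of core degree 7 are sources, and in
state 1 they are sinks. The out-degrees are as follows.

\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
core vertices & number & state 0 & state 1\\
\hline
core degree 7 & $h$ & $b+4$ & $b-3$\\
their legs & $5h$ & $b$ & $b+1$\\
core degree 5 & $h+1$ & $b-2$ & $b+3$\\
their legs & $3h+5$ & $b+1$ & $b$\\
\hline
\end{tabular}
\end{center}

The gadget is admissible. It occupies the blocks $3i-1$, $3i$ and $3i+1$, which
correspond to the out-degrees $\{b-3,b-2\}$, $\{b,b+1\}$ and $\{b+3,b+4\}$. Along
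with it we add stars, each with $b-3$ or $b-2$ edges, having in total
\[
\sigma=7h^2-8h-b-15-2u
\]
edges. This is possible because $\sigma\ge7h^2-10h-15\ge b^2$, and every integer of
this size is a nonnegative integer combination of $b-3$ and $b-2$. The centers of
these stars are in block $3i-1$.

\subsection{The Switch}

The switch is a seesaw of height $36s+2$. Take \emph{hubs} $v_0,\dots,v_s$ with the
prescribed core degrees $g(v_0)=36s-2$ and $g(v_i)=36s+2-2b_i$ for $i\ge1$. These
are even and lie between $18s+4$ and $36s-2$. There is a connected loopless
multigraph with these degrees. Indeed, first lay a cycle through the hubs. No hub
has more than half of the remaining edge ends, so we can list these ends hub by hub
and match the first half of the list, in order, with the second half. Subdivide
every edge once to obtain the core. It has $t>9s(s+1)$ subdivision vertices.

The switch is \emph{off} when the hubs are sources, and \emph{on} when they are
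sinks. The table shows that it is admissible.

\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & \multicolumn{2}{c|}{off} & \multicolumn{2}{c|}{on}\\
 & out-degree & block & out-degree & block\\
\hline
$v_0$ & $36s$ & $12s$ & $2$ & $1$\\
$v_i$, $i\ge1$ & $36s+3-9i$ & $12s+1-3i$ & $b_i$ & $3i$\\
subdivision vertices & $18s$ & $6s$ & $18s+2$ & $6s+1$\\
\hline
\end{tabular}
\end{center}

\begin{lemma}\label{lem:form}
Let $F$ consist of the gadgets, their stars, the switch, and suitable further
stars. Suppose that in $F^{(k)}$ exactly $j_i$ copies of gadget $i$ are in state 1
and exactly $z$ copies of the switch are on. The further stars can be chosen so
that $F$ is admissible, has maximum degree $36s$ and size $P^{O(1)}$, and
\begin{equation}\label{eq:form}
\begin{split}
\Phi={}&\gamma'k^2+\tau kz+\lambda z(k-z)\\
&+\sum_{i=1}^s\bigl(p_ij_i^2-2u_ikj_i+(h_i-2)(k-z)j_i\bigr)
\end{split}
\end{equation}
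for some fixed integers $\gamma'$ and $\lambda>0$.
\end{lemma}

\begin{proof}
Each $N_a$ and $D_a$ is an integral linear form in $k,z,j_1,\dots,j_s$, so $\Phi$
is an integral quadratic form in these variables. We find its coefficients, at
first without further stars.

\emph{Terms containing $j=j_i$.} The sums of $N_a$ and of $D_a$ over the three
blocks of gadget $i$ do not depend on $j$. So all terms containing $j$ come from
\[
N_{3i+1}\,(D_{3i}+D_{3i-1})+N_{3i}\,D_{3i-1}.
\]
From the two tables, using $h(b+4)-(h+1)(b+3)=p$, we read off
\begin{align*}
N_{3i+1}&=hk+j,\\
N_{3i}&=(8h+5)k+z,\\
D_{3i}+D_{3i-1}&=(9hb+6b+h+3+\sigma)k+pj+bz,\\
D_{3i-1}&=\bigl((h+1)(b-2)+\sigma\bigr)k-(h+b-2)j.
\end{align*}
The coefficient of $j^2$ is $p$, and that of $zj$ is $b-(h+b-2)=-(h-2)$. Since
$p=h-b-3$, the coefficient of $kj$ is
\begin{multline*}
hp+(9hb+6b+h+3+\sigma)-(8h+5)(h+b-2)\\
=\sigma-7h^2+9h+b+13=h-2-2u.
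\end{multline*}
These agree with \eqref{eq:form}.

\emph{The term $z^2$.} Its coefficient is
$\sum_{a>a'}\delta N_a\,\delta D_{a'}$, where $\delta$ denotes the change when one
switch is turned on. The pair of blocks $(6s+1,6s)$ contributes $-18st^2$. Over
these two blocks together, $\delta N$ sums to $0$ and $\delta D$ sums to $2t$. So
their pairs with lower blocks contribute $0$, and their pairs with higher blocks
contribute $-2t(s+1)$. The pairs among the $2s+2$ blocks of the hubs contribute at
most $\binom{2s+2}2\cdot36s<18st^2$. Hence the coefficient is negative, and we call
it $-\lambda$.

\emph{The term $kz$.} Adding to $F$ a star with $d\in\{2,3\}$ edges increases
$\Phi$ by $dk\sum_{a>1}N_a$. This sum is a multiple of $k$ minus $z$, because $v_0$
is the only vertex that moves into or out of block 1. So the coefficient of $kz$
falls by $d$. Adding a star with $36s$ edges increases $\Phi$ by
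$k\sum_{a<12s}D_a$. This sum is a multiple of $k$ plus $36sz$, so the coefficient
of $kz$ rises by $36s$. Both operations affect no other coefficient except that of
$k^2$. We use the second operation until the coefficient of $kz$ is at least
$\tau+\lambda+2$, and then the first to make it exactly $\tau+\lambda$. The graph
had size $P^{O(1)}$ before this step, so its coefficients were $P^{O(1)}$, and
$P^{O(1)}$ stars suffice.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:blocks} to the graph of Lemma~\ref{lem:form}. This gives a
graph $G$ of maximum degree $36s$ with at most $P^A$ vertices, for an absolute
constant $A$. For fixed $k,j_1,\dots,j_s$, the expression \eqref{eq:form} is concave
in $z$, so in minimizing it we may assume $z\in\{0,k\}$.

For $z=0$, each summand of the last sum is nonnegative, since $h_i-2\ge2u_i$. The
minimum is then $\gamma'k^2$, attained when all $j_i=0$. For $z=k$, completing the
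squares and using \eqref{eq:crt} gives
\[
\Phi-\gamma'k^2=-\frac{k^2}{\Pi}+\sum_{i=1}^sp_i\Bigl(j_i-\frac{u_ik}{p_i}\Bigr)^2.
\]
The left side is an integer, so it is nonnegative whenever $k^2<\Pi$. For $k=\Pi$
and $j_i=u_i\Pi/p_i$ it is negative. Thus $\Lambda(G^{(k)})=k^2\Lambda(G)$ for all
$k<\sqrt\Pi$, but not for $k=\Pi$. So $G$ is not well-behaved, and
\[
\kappa(G)\ge\beta(G)\ge\sqrt\Pi\ge P^{s/4}.
\]

Given a large $n$ and $72\le\Delta\le n^{1/(2A)}$, take
$s=2\lfloor\Delta/72\rfloor$ and $P=\lfloor n^{1/A}\rfloor$. Then $36s\le\Delta$,
$P\ge s^2$ and $P^{s/4}=n^{\Omega(\Delta)}$. For $3\le\Delta<72$, use
Observation~\ref{obs:sqrt} with $p=\Theta(\sqrt n)$.
\end{proof}

\section{The Ranking Procedure}\label{sec:ranking}

It remains to prove Lemma~\ref{lem:main}. The model is the familiar bound for
greedy coloring, where a vertex of the last color has a neighbor of every earlier
color. In our setting there is no given order of the colors, and a vertex need not
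have a neighbor of each earlier color. We construct an order bottom-up from the
tree, and show that a vertex with too few neighbors for its position can be
profitably moved.

Throughout this section, $S$ is the skeleton of an optimal HC-tree and $f$ is its
coloring. Thus $f$ has minimum loss among all $S$-colorings, every color is used,
and $m_t\ge1$ at every internal node. We may assume that $S$ has at least two
leaves. All quantities refer to $f$. We write $d_v(t)$ for the number of neighbors
of $v$ in $V_t$, whether or not $v\in V_t$.

\subsection{Moving a Vertex}

For a leaf $a$ below a node $t$, let $[a,t)$ be the set of nodes on the path from
$a$ up to $t$, excluding $t$. The \emph{price} of $a$ for the vertex $v$, as seen
from $t$, is
\[
\pr_v(t,a)=\sum_{y\in[a,t)}\bigl(m_{\bar y}+d_v(y)\,n_{\bar y}\bigr).
\]

\begin{lemma}\label{lem:move}
Let $v$ have color $a$, let $b\ne a$ be a leaf with $d_v(b)=0$, and let
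$t=\mathrm{lca}(a,b)$. Then $\pr_v(t,b)\ge\pr_v(t,a)+d_v(t)$.
\end{lemma}

\begin{proof}
Recoloring $v$ with $b$ keeps the coloring proper. For $y\in[a,t)$ it lowers $n_y$
by 1 and $m_y$ by $d_v(y)$. For $y\in[b,t)$ it raises them by these amounts. Nothing
else changes.

The loss is the sum of $n_ym_{\bar y}+n_{\bar y}m_y$ over all pairs of siblings.
Let $l$ and $r$ be the children of $t$ above $a$ and $b$, respectively. For
$y\in[a,l)$, the term of $\{y,\bar y\}$ falls by $m_{\bar y}+d_v(y)n_{\bar y}$. For
$y\in[b,r)$, it rises by $m_{\bar y}+d_v(y)n_{\bar y}$. The term of $\{l,r\}$
changes by
\begin{multline*}
(n_l-1)\bigl(m_r+d_v(r)\bigr)+(n_r+1)\bigl(m_l-d_v(l)\bigr)-n_lm_r-n_rm_l\\
=\bigl(m_l+d_v(r)n_l\bigr)-\bigl(m_r+d_v(l)n_r\bigr)-d_v(t).
\end{multline*}
The total change is $\pr_v(t,b)-\pr_v(t,a)-d_v(t)$, which is nonnegative by
optimality.
\end{proof}

\begin{observation}\label{obs:edge}
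For every leaf $a$, some vertex of $V_a$ has a neighbor in $V_{\bar a}$.
\end{observation}

\begin{proof}
Suppose not. Let $t$ be the parent of $a$, and take $v\in V_a$. Then $d_v(t)=0$ and
$\pr_v(t,a)=m_{\bar a}=m_t\ge1$. Let $b$ be the color of an end of some edge inside
$V_{\bar a}$. The sets $V_{\bar y}$ with $y\in[b,t)$ are disjoint subsets of $V_t$,
and none of them contains that edge. Hence $\pr_v(t,b)\le m_t-1$, contradicting
Lemma~\ref{lem:move}.
\end{proof}

\subsection{Ranking the Leaves}

For each node $t$ we arrange the leaves below $t$ in a list. We write $\rk_t(a)$
for the position of $a$ in this list, counted from 0. The list of a leaf consists
of that leaf. Once the lists of the proper descendants of $t$ are known, define the
\emph{threshold}
\[
\theta_t(a)=\sum_{y\in[a,t)}\bigl(m_{\bar y}+\rk_y(a)\,n_{\bar y}\bigr).
\]
This is the price with degrees replaced by ranks. If $y$ is the child of $t$ above
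$a$, then $\theta_t(a)=\theta_y(a)+m_{\bar y}+\rk_y(a)n_{\bar y}$. By induction
$\theta_y$ is nondecreasing along the list of $y$, and hence so is $\theta_t$. We
obtain the list of $t$ by merging the lists of its children in nondecreasing order
of $\theta_t$, keeping the order within each of them.

The next lemma says that a vertex with few neighbors can always find a cheap color.

\begin{lemma}\label{lem:insert}
Let $v$ be any vertex, and let $a$ be a leaf below $t$ with $d_v(t)\le\rk_t(a)$.
Then there is a leaf $b$ below $t$ with $d_v(b)=0$ and
$\pr_v(t,b)\le\theta_t(a)$.
\end{lemma}

\begin{proof}
We use induction on the height of $t$. If $t$ is a leaf, take $b=t$. Otherwise
consider the first $\rk_t(a)+1$ leaves in the list of $t$, and for each child $y$
let $j_y$ be the number of them that lie below $y$. The two numbers $j_y$ add up to
more than $d_v(t)$, so some child $y$ has $d_v(y)\le j_y-1$. Let $a'$ be the leaf
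with $\rk_y(a')=j_y-1$. By induction there is a leaf $b$ below $y$ with $d_v(b)=0$
and $\pr_v(y,b)\le\theta_y(a')$. Then
\[
\pr_v(t,b)=\pr_v(y,b)+m_{\bar y}+d_v(y)n_{\bar y}\le\theta_t(a')\le\theta_t(a),
\]
since $a'$ does not come after $a$ in the list of $t$.
\end{proof}

\begin{lemma}\label{lem:rank}
Let $a$ be a leaf, and let $v\in V_a$ have a neighbor in $V_{\bar a}$. Then
$d_v(t)\ge\rk_t(a)$ for every node $t$ on the path from $a$ to the root.
\end{lemma}

\begin{proof}
Suppose not, and let $t$ be the lowest node where the inequality fails. Then
$t\ne a$, so $d_v(t)\ge1$. The inequality holds on $[a,t)$, so
$\pr_v(t,a)\ge\theta_t(a)$.

Let $l$ be the child of $t$ above $a$, and let $r$ be the other child. The number
of leaves below $r$ that precede $a$ in the list of $t$ is
\[
j=\rk_t(a)-\rk_l(a)>d_v(t)-d_v(l)=d_v(r).
\]
Let $a'$ be the last of them, so that $\rk_r(a')=j-1\ge d_v(r)$. By
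Lemma~\ref{lem:insert} there is a leaf $b$ below $r$ with $d_v(b)=0$ and
$\pr_v(r,b)\le\theta_r(a')$. Hence
\[
\pr_v(t,b)=\pr_v(r,b)+m_l+d_v(r)n_l\le\theta_t(a')\le\theta_t(a)\le\pr_v(t,a).
\]
As $t=\mathrm{lca}(a,b)$ and $d_v(t)\ge1$, this contradicts Lemma~\ref{lem:move}.
\end{proof}

\begin{mainlemma}
The skeleton of every optimal HC-tree of $G$ has at most $\Delta+1$ leaves.
Equivalently, at most $\Delta$ clusters of the tree contain an edge.
\end{mainlemma}

\begin{proof}
Let $S$ have $q$ leaves, and let $a$ be the last leaf in the list of the root. By
Observation~\ref{obs:edge} and Lemma~\ref{lem:rank}, some vertex of $V_a$ has
degree at least $q-1$. So $q\le\Delta+1$. The clusters containing an edge are those
of the $q-1$ internal nodes of $S$.
\end{proof}

\section{Conclusion}

We have determined, up to the constant in the exponent, how many copies are needed
to reveal that a graph is not well-behaved and how many are needed to make it
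well-behaved. We have not determined how much can be gained over the factorized
tree. A tree with randomly permuted leaves has expected loss at most $nm/3$, so
$W(G^{(k)})\le\frac32k^2W(G)$ for all $G$ and $k$. What is the best constant? A
second question concerns regular graphs. The reduction in Section~\ref{sec:hard}
needs vertices of different degrees, since in a cubic graph the imbalances are tied
by $2Y=3X$. We do not know whether every cubic graph is well-behaved, as the prism
is.

\end{document}
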